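# Meeting Distortion Constraints without a Distortion Queue over a Fading Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a wireless node that compresses randomly arriving data with one of $K$ options and sends it over a fading channel, subject to a limit on average distortion. The arrival and channel probabilities are unknown. The algorithm of Neely and Sharma comes within $1/V$ of minimum power with backlog $O(V)$, and enforces the limit through a software counter called the distortion queue. We show that this counter can be removed. A fixed randomized function of the current backlog, arrivals and channel state can satisfy the limit and come within $1/V$ of minimum power for all distributions at once. For smooth rate-power curves with sufficient peak power, the optimal backlog of such a controller, in the worst case over compression tables, is $\Theta(V\min\{K,\sqrt V\})$. With $J$ distortion limits and unrestricted $K$, it is $\Theta(V^{1+J/2})$.

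## 1. Introduction

We consider the joint compression and transmission problem of Neely and Sharma [1]. In each slot a node receives a batch of packets, selects a compression option, and selects a transmission rate. The goal is to minimize average power without knowing the traffic or channel statistics. When distortion is unconstrained, the algorithm of [1] stores nothing between slots: it reacts to the backlog $U(t)$ and to the current arrivals and channel. When a distortion constraint is added, it acquires a second state variable, a virtual *distortion queue*. We ask whether this variable is necessary, and how much backlog it costs to do without it.

There is a good reason to expect that it is necessary. Work in [4] shows that the queues in a Lyapunov algorithm track Lagrange multipliers. Our problem has two unknown multipliers, a price for bits and a price for distortion, but only one physical queue. Virtual queues [2, 3] supply the missing variable, and work in [6] likewise adds multipliers to the state in constrained reinforcement learning. If the statistics are known, constrained Markov decision theory gives stationary policies with no added state [7]. Methods that improve on the $O(V)$ backlog use known statistics or further state [4, 5, 8, 9]. We are not aware of an earlier near-optimal controller that enforces a distortion constraint with neither.

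In this paper we construct such controllers and find their optimal backlog. The starting point is the idea of *place-holder bits* from [1]. There, a fixed part of the backlog never drains and serves only to raise the price of bits. We let the size of this part vary slowly, so that it records the price of distortion. The results are as follows.

- With one constraint, backlog $O(V\min\{K,\sqrt V\})$ is achievable for every compression table, and there are tables for which this order is necessary.
- With $J$ constraints, backlog $O(V^{1+J/2})$ is achievable for every table, and there are tables with $K\ge\sqrt V$ for which this order is necessary.
- For any fixed table and any $J$, backlog $O(V)$ is achievable.

Thus removing the distortion queue preserves the $[O(1/V),O(V)]$ tradeoff of [1] for a fixed table. When compression is finely adjustable, each removed queue costs a factor $\sqrt V$.

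We use several known ideas. The converse builds on the square root law of Berry and Gallager [8] and uses a discrete form of Tanaka's formula. Switching between two rules at a backlog threshold also comes from [8, 9]. Rare randomized state changes are standard in finite-memory inference [10, 11]. Signalling through the low-order digits of a control appears in [12]. Our covering lemma uses Minty's parametrization [13], in the manner of Dudley's approximation of convex bodies [14].

The next section gives the model, and Section 3 gives the lower bound. Section 4 develops an explicit Lyapunov algorithm for one constraint, which has optimal order for fine, smooth tables. Section 5 treats arbitrary tables and any number of constraints.

## 2. System Model

In slot $t$ the node receives $A(t)\in\{0,\dots,N\}$ packets of $b\ge2$ bits each, and observes a channel state $S(t)$ in a finite set. The pairs $(A(t),S(t))$ are i.i.d. with an unknown law $\theta$ satisfying $\Pr[A\ge1]>0$.

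The node picks an option $k(t)\in\{0,\dots,K\}$, where $K\ge1$. This produces $R(t)\in[0,A(t)b]$ bits, uses some compression power, and causes a distortion vector $D(t)\in\mathbb R_+^J$. Given $A(t)=a$ and $k(t)=k$, these quantities are drawn afresh from a known law, with means $m(a,k)$, $\phi(a,k)$ and $d(a,k)$. Option $0$ is no compression: it gives $R=ab$, with no power and no distortion. An empty slot also has no compression power and no distortion. The setting of [1] is $J=1$.

### 2.1 Data Transmission and Queueing

In channel state $s$ the node picks a rate $\mu(t)\in[0,\bar\mu_s]$ and spends power $c_s(\mu(t))$. The function $c_s$ is the inverse of the rate-power curve. It is continuous and strictly increasing, with $c_s(0)=0$ and $c_s(\bar\mu_s)=P_{max}$. The backlog obeys

$$U(t+1)=\max[U(t)-\mu(t),0]+R(t).$$

**Assumption 1.** $\bar\mu_s\ge Nb+2$ for all $s$.

**Assumption 2.** Each $c_s$ is twice continuously differentiable with $c_s''>0$, and there is a $\Lambda$ with $\max_s c_s'(Nb)<\Lambda<\min_s c_s'(\bar\mu_s)$.

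Both assumptions hold for logarithmic rate-power curves when $P_{max}$ is large. Section 4 needs only Assumption 1. We fix an integer $w\ge\max_s\bar\mu_s$, so that the backlog changes by at most $w$ per slot.

### 2.2 The Control Objective

Let $d_{av}$ be a vector of positive distortion limits. Define $P^*=P^*(\theta)$ as the least value of $\mathbb E[\phi(A,k)+c_S(\mu)]$ over randomized choices of $(k,\mu)$ given $(A,S)$, subject to $\mathbb E\,m(A,k)\le\mathbb E\mu$ and $\mathbb E\,d(A,k)\le d_{av}$. This is the minimum average power of [1]. Let $P(t)$ be the total power in slot $t$. We write $\overline P,\overline D,\overline U$ for the $\limsup$ time averages of expectations.

**Definition 1.** A controller is *backlog-only* if it draws $(k(t),\mu(t))$ from a fixed measurable kernel given $(U(t),A(t),S(t))$. The constant $U(0)$ is chosen along with the kernel. A controller is *$V$-efficient* if, for every $\theta$,

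$$\overline P\le P^*(\theta)+1/V,\qquad \overline D\le d_{av}.$$

Let $B(V)$ be the infimum of $\sup_\theta\overline U$ over $V$-efficient backlog-only controllers.

The letter $C$ denotes constants that may depend on $N,b,J,d_{av}$, the functions $c_s$, and an upper bound on the entries of $\phi$ and $d$. **These constants never depend on $K$, $V$ or $\theta$.** An excess power of $C/V$ becomes $1/V$ after rescaling $V$.

### 2.3 Prices

For a price vector $y=(\lambda,\nu)\in\mathbb R_+\times\mathbb R_+^J$, define

$$\mathcal L_y=\phi(A,k)+c_S(\mu)+\lambda\big(m(A,k)-\mu\big)+\nu\cdot\big(d(A,k)-d_{av}\big).$$

Let $\gamma_a(k,y)$ be the amount by which $\phi(a,k)+\lambda m(a,k)+\nu\cdot d(a,k)$ exceeds its minimum over $k$. Let $\psi_s(\mu,\lambda)$ be the amount by which $c_s(\mu)-\lambda\mu$ exceeds its minimum over $\mu$. Put $q(y)=\mathbb E\min_{k,\mu}\mathcal L_y$. For any decision rule, and also conditionally on the past,

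$$\mathbb E\,\mathcal L_y=q(y)+\mathbb E\big[\gamma_A(k,y)+\psi_S(\mu,\lambda)\big],\qquad q(y)\le P^*.\tag{1}$$

The inequality follows by applying the identity to the rules that define $P^*$.

### 2.4 Discussion of the System Model

The backlog is a real number, and it can be set exactly in a slot with no compression. Our controllers use this fact during rare bookkeeping phases. One might hope to go further and store the whole distortion queue in the fractional digits of $U(t)$. However, a single compressed batch of random length erases those digits, and Theorem 1 applies to every such encoding.

Assumption 1 excludes systems that must compress in order to be stable. All guarantees concern long-run averages, and we make no claim of fast convergence.

## 3. Minimum Average Backlog

Here we show that removing the distortion queue has an unavoidable cost. Consider the following *test system*. There are $N=J$ sensors and $b=8$. The channel states are $s\in\{1,2\}$, with $c_s(\mu)=(e^\mu-1)/s$ and $P_{max}$ large enough for Assumptions 1 and 2.

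Option $k$ removes on average a fraction $\sigma=k/(2K)$ of the bits. For $a\ge1$, the output $R$ is uniform on $[ab(1-3\sigma/2),\,ab(1-\sigma/2)]$, and

$$\phi(a,k)=\sigma^2,\qquad d_j(a,k)=\sigma^2\,\mathbf 1\{a=j\},\qquad d_{av,j}=\frac1{16J}.$$

For $J=1$, this is a single sensor with quadratic distortion on a two-state fading channel.

**Theorem 1 (Backlog Lower Bound).** *In the test system, for all $K\ge1$ and $V\ge C$,*

$$B(V)\ge \frac1C\,V\min\{K,\sqrt V\}^J.$$

*If the controller may also consult a register with $M$ values, updated in any way from the past, then $V$-efficiency requires $\sup_\theta\overline U+1\ge V\min\{K,\sqrt V\}^J/(CM)$.*

*Proof.* See Appendix A. ∎

Intuitively, there are about $\sqrt V\min\{K,\sqrt V\}^J$ laws that call for different decisions. Each needs its own set of backlog values, and each such set must have length of order $\sqrt V$. For comparison, when $J=1$ the two-queue algorithm of [1] has backlog $O(V)$ on this system, uniformly in $K$.

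## 4. The Sawtooth Algorithm

### 4.1 Parking the Backlog

Both of our controllers normally follow a backlog-only *working rule*. Before each working slot they toss an independent coin, and with a small probability they *park* instead.

Fix numbers $0<\tau_1<\dots<\tau_h<1$, called *tags*. A backlog $z-\tau_j$, with $z$ an integer, means "parked at $z$ with tag $j$." While parking or parked, the controller uses $k=0$ and chooses $\mu$ to set the next backlog exactly. Such slots cause no distortion and use power at most $P_{max}$.

We always keep $U\ge w$. By Assumption 1, the backlog can then be lowered by up to $2$ in any slot, and raised by up to $2$ in any nonempty slot. This permits the following moves.

- In any slot, the controller can park at $\lfloor U\rfloor$, decrease $z$ by one with any new tag, pass to a later tag at the same $z$, or stay still.
- In a nonempty slot, it can also increase $z$ by one with any new tag, or *unpark* by moving to the integer $z$.

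A controller that needs a nonempty slot waits for one, at no power cost.

**Lemma 1.** *Suppose the working rule does not depend on the tags and always starts from an integer. If the tags avoid a certain countable set, then for every $\theta$, with probability one, no working slot ends at a tagged value.*

*Proof.* For each starting integer and each finite string of values of $(A,S)$, the law of the resulting backlog has countably many atoms. Choose the tags so that no $z-\tau_j$ is such an atom. The tagged values then form a countable set of probability zero. ∎

The backlog therefore reveals whether the controller is working or parked, so the whole controller is backlog-only.

### 4.2 The Algorithm

Let $J=1$, and let $d_{max}$ bound $d_{av}$ and all $d(a,k)$. Choose integers $n,\ell\ge2$, and set

$$V=2n\ell,\qquad I=\lceil nP_{max}/d_{av}\rceil+1,\qquad \eta=V^{-3}.$$

Let $L$ be the least multiple of $2\ell$ that is at least $VP_{max}+2w$. Start from $U(0)=L$, and write

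$$U=(i+1)L+u,\qquad 0\le i\le I,\quad 0\le u<L.$$

We call $i$ the *tooth*. The $(i+1)L$ place-holder bits encode the distortion price $i/n$. The remainder encodes the bit price $\lambda(u)=(u-w)_+/V$. Each tooth is divided into half-open *blocks* of length $2\ell$.

***Compression.*** If $i<I$, choose the lowest-numbered option that minimizes

$$\phi(A,k)+\lambda(u_0)\,m(A,k)+(i/n)\,d(A,k),$$

where $u_0$ is the left end of the current block. If $i=I$, choose $k=0$. Denote this choice by $k(A)$. It depends on the backlog only through the block.

***Transmission.*** Choose the least $\mu$ that minimizes $c_S(\mu)-\lambda(u)\mu$.

***Price update.*** Before each working slot, with probability $\eta$, park with tag *go*. There are five tags, in the following order.

1. *Go.* Walk to the midpoint of the block and change the tag to *test*.
2. *Test.* In each slot, step up with probability $d(A,k(A))/(2d_{max})$, step down with probability $d_{av}/(2d_{max})$, and otherwise stay. If the new position is the upper end, the lower end or the midpoint of the block, then in the same move change the tag to *up*, *down* or *done*, respectively.
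3. *Up.* Walk to the first multiple of $L$ at or above the current position, and unpark.
4. *Down.* In tooth $0$, unpark. Otherwise, walk down to the first integer congruent to $-1$ modulo $L$, and unpark.
5. *Done.* Unpark.

Upward test steps occur only in nonempty slots, so the test never has to wait. The five tags can be almost equally spaced, however large $V$ is.

Performance depends on the cost of compressing at a slightly wrong price. Put $Y=P_{max}+P_{max}/d_{av}+w+2$, and define

$$\rho(\delta)=\sup\big\{\gamma_a(k,y'):\ \gamma_a(k,y)=0,\ \ y,y'\in[0,Y]^2,\ \ \|y-y'\|_\infty\le\delta\big\}.$$

**Theorem 2 (Algorithm Performance).** *Under Assumption 1, for every $\theta$, the sawtooth algorithm satisfies*

$$\overline D\le d_{av},\qquad \overline P\le P^*+\rho(1/n)+C/V,\qquad U(t)\le CnV\ \text{ for all }t.$$

To interpret this, let $k$ and $k'$ be optimal at $y$ and $y'$. Adding the two gaps gives

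$$\gamma_a(k,y')\le(y'-y)\cdot\big[(m,d)(a,k)-(m,d)(a,k')\big].$$

Hence $\rho(\delta)\le C\delta$ always, and the choice $\ell=2$ gives $B(V)=O(V^2)$ with no smoothness assumption.

In the test system, the optimal $\sigma$ is a grid point nearest to $\lambda b/(2+2\nu)$. Therefore $\rho(\delta)\le C\delta(\delta+1/K)$. For $K\ge\sqrt V$, the choice $n=\ell$ gives backlog $O(V^{3/2})$, which matches Theorem 1.

### 4.3 Lyapunov Performance Analysis for Theorem 2

For the current block, let $e=\mathbb E\,d(A,k(A))-d_{av}$. Let $\zeta$ equal $1$, $-1$ or $0$ according to whether the test ends with *up*, *down* or *done*. The test is designed so that $\zeta$ has mean exactly proportional to $e$, and is rarely nonzero when $e$ is small.

**Lemma 2.** *We have $\mathbb E\zeta=e/(2d_{max})$ and $\min\{\Pr[\zeta=1],\Pr[\zeta=-1]\}\le1/(2\ell)$. The test lasts at most $C\ell^2$ slots on average.*

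*Proof.* The step probabilities are $p_+=(e+d_{av})/(2d_{max})$ and $p_-=d_{av}/(2d_{max})$, both at most $1/2$. Conditioning on the first slot and using the gambler's ruin formula gives

$$\Pr[\zeta=\pm1]=p_\pm^{\ell}\Big/\sum_{j=0}^{\ell-1}p_+^{\,j}\,p_-^{\,\ell-1-j}.$$

The difference of these probabilities is $p_+-p_-$, and the smaller is at most $\min(p_+,p_-)/\ell$. The walk moves in each slot with probability at least $p_-$. A simple random walk of any bias leaves an interval of length $\ell$ in $O(\ell^2)$ expected steps. ∎

*Proof of Theorem 2.* **Backlog.** If $u\le w$, then $\lambda(u)=0$ and $\mu=0$. If $\lambda(u)\ge P_{max}$, then the rate $\bar\mu_S$ strictly beats every rate below $Nb$, so $u$ cannot increase. A working slot therefore stays in its tooth and changes $u$ by exactly $R-\mu$. A price update replaces $i$ by $(i+\zeta)_+$, and $\zeta\le0$ when $i=I$. Thus $U(t)\le(I+2)L\le CnV$.

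**Distortion.** Call a *round* either one working slot or one complete price update. Given the state at the start of a round, its expected distortion is $(1-\eta)(d_{av}+e)$. By Lemma 2, $\mathbb E\Delta i\ge\eta e/(2d_{max})$, where $\Delta$ denotes change over the round. Since $i\le I$, the sum of $\mathbb Ee$ over the first $t$ rounds is at most $2d_{max}I/\eta$. The first $t$ slots lie within the first $t$ rounds, so $\overline D\le d_{av}$.

**Power.** Define the Lyapunov function $\Phi=\Phi_1+\Phi_2$, where

$$\Phi_1=\frac{(u-w)_+^2}{2V},\qquad \Phi_2=\frac{(1-\eta)\,d_{max}}{\eta\, n}\,i^2.$$

Put $\tilde\nu=(i+\tfrac12\operatorname{sgn}e)_+/n$. Lemma 2 gives

$$\mathbb E\zeta^2\le\frac{|e|}{2d_{max}}+\frac1\ell,\qquad \Pr[\zeta=1]\le\frac{e_+}{2d_{max}}+\frac1{2\ell}.$$

Using the first bound when $i\ge1$ and the second when $i=0$, we obtain

$$\mathbb E\Delta\Phi_2\le(1-\eta)\,\tilde\nu e+C/V.$$

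In a working slot, $\Delta\Phi_1\le\lambda(u)(R-\mu)+w^2/(2V)$. A price update has expected energy at most $C(\ell^2+L)$ and changes $\Phi_1$ by at most $CV$. Since it has probability $V^{-3}$, these contribute at most $C/V$. Therefore, with $\tilde y=(\lambda(u),\tilde\nu)$,

$$\mathbb E[\text{energy of the round}+\Delta\Phi]\le(1-\eta)\,\mathbb E\,\mathcal L_{\tilde y}+C/V,\tag{2}$$

where $\mathcal L_{\tilde y}$ is evaluated at the working decisions.

Suppose $i<I$. The rate is optimal for $\lambda(u)$, and the option is optimal for a price within $1/n$ of $\tilde y$. Both prices lie in $[0,Y]^2$. By (1), $\mathbb E\mathcal L_{\tilde y}\le P^*+\rho(1/n)$.

Suppose $i=I$. Then $k=0$ and $\tilde\nu d_{av}\ge P_{max}$. Comparing the chosen rate with $\mu=Ab$ gives $\mathcal L_{\tilde y}\le c_S(Ab)-\tilde\nu d_{av}\le0$.

In both cases the right side of (2) is at most $P^*+\rho(1/n)+C/V$. Summing over $t$ rounds and using the boundedness of $\Phi$ completes the proof. ∎

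## 5. Arbitrary Compression Tables

A uniform grid of distortion prices is wasteful when the best option jumps from one price to the next. Here we replace the teeth by short cells adapted to the table. This attains the optimal order and allows any $J$.

**Theorem 3 (Optimal Backlog).** *Under Assumptions 1 and 2, for $V\ge C$,*

$$B(V)\le C\,V\min\{V^{J/2},(K+1)^{2N}\}.$$

*If $J=1$, then $B(V)\le C\,V\min\{K,\sqrt V\}$. In each case there is a $V$-efficient backlog-only controller whose backlog obeys the bound in every slot.*

### 5.1 The Cells

Take $V$ to be an integer, and put $\bar\nu=P_{max}/\min_jd_{av,j}$. A *rule* $x$ assigns to each batch size $a$ a probability distribution over options. Extend $m$, $d$ and $\gamma_a$ to rules by averaging, and set

$$r(x)=\mathbb E\,m(A,x),\qquad \Gamma(x,y)=\sum_a\gamma_a(x,y).$$

For real $p$, let $\mu_s(p)$ minimize $c_s(\mu)-p\mu$, and let $F(p)=\mathbb E\mu_S(p)$. We have $\mu_s(p)=0$ for $p\le0$, and $\mu_s(p)\ge Nb$ for $p\ge\Lambda$. Thus $F$ is continuous and nondecreasing, and $F(0)\le r(x)\le F(\Lambda)$ for every rule $x$.

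**Lemma 3 (Covering).** *There is a list of triples $(x^-,x^+,\lambda_0)$, with $\lambda_0\in[0,\Lambda]$, that does not depend on $\theta$ and has the following property. For every $\theta$ and every $\nu\in[0,\bar\nu]^J$, some listed triple and some $\lambda\in[0,\Lambda]$ satisfy*

$$\Gamma\big(x^\pm,(\lambda,\nu)\big)\le \frac CV,\qquad|\lambda-\lambda_0|\le\frac C{\sqrt V},\qquad r(x^-)\ge F(\lambda)\ge r(x^+).\tag{3}$$

*One such list has size at most $CV^{(1+J)/2}$. Another has size at most $C\sqrt V(K+1)^{2N}$, and at most $C(K\sqrt V+K^2)$ if $J=1$.*

*Proof.* See Appendix B. ∎

Take the shorter list, and let $n$ be its size. Let $L$ now be the least even integer that is at least $\sqrt V$. Assign the $i$th triple to the *cell* $[iL,(i+1)L)$. Write $u=U-iL$, and for a constant $\kappa$ define

$$H(u)=-\kappa\log\big(u(L-u)\big).$$

***Compression.*** Use $x^-$ if $u<L/2$, and $x^+$ otherwise.

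***Transmission.*** Use the rate $\mu_S(\lambda_0+H'(u))$.

We add a *null cell*, numbered $n+1$, whose working rule is $k=0$ and $\mu=Ab$. It has zero distortion and leaves the backlog unchanged.

**Lemma 4 (Drift in a Cell).** *There is a constant $\kappa$ such that, for $V\ge C$, the coordinate $u$ started from $L/2$ stays in $[1,L-1]$. If the triple of the cell satisfies (3), then with $\Phi(u)=\lambda u+4H(u)$, each working slot satisfies*

$$\mathbb E\big[P+\nu\cdot(D-d_{av})+\Delta\Phi\ \big|\ u\big]\le P^*+C/V.$$

*Proof.* See Appendix C. ∎

### 5.2 Choosing among the Cells

*Proof of Theorem 3.* Put $T=LV$. A *run* starts at the center of a cell. Before each working slot, the run ends by parking with probability $1/(T+1)$, so it has $T$ working slots on average. Let $P_i(\theta)$ and $D_i(\theta)$ be the expected total energy and distortion in the working slots of a run in cell $i$, divided by $T$.

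**A good mixture exists.** For a distribution $\omega$ on cells $1,\dots,n$, let $P_\omega$ and $D_\omega$ be the corresponding averages. Define

$$\Pi(\omega,\theta)=P_\omega+\bar\nu\sum_j(D_{\omega,j}-d_{av,j})_+=\max_{\nu\in[0,\bar\nu]^J}\big[P_\omega+\nu\cdot(D_\omega-d_{av})\big].$$

The function $\Phi$ of Lemma 4 varies by at most $CL$ on $[1,L-1]$. Given $\nu$, take the cell provided by Lemma 3 and sum the drift inequality over a run. This gives $P_i+\nu\cdot(D_i-d_{av})\le P^*+C/V$. By the minimax theorem,

$$\min_\omega\Pi(\omega,\theta)\le P^*+C/V.\tag{4}$$

**The mixture can be estimated.** The functions $P_i$ and $D_i$ are defined for every law of $(A,S)$, and are $CT$-Lipschitz in the $\ell_1$ norm. Indeed, by coupling, the expected costs of the $j$th working slot under $\theta$ and $\theta'$ differ by at most $Cj\|\theta-\theta'\|_1$. That slot is reached with probability $(T/(T+1))^j$, and $\sum_jj\,(T/(T+1))^j=T(T+1)$.

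Let $\hat\theta$ be the empirical law of $(TV)^2$ fresh samples, so that $\mathbb E\|\hat\theta-\theta\|_1\le C/(TV)$. Let $\mathrm{err}$ be the largest change in any $P_i$ or $D_{i,j}$ when $\theta$ is replaced by $\hat\theta$. Then $\mathbb E[\mathrm{err}]\le C_1/V$ for a constant $C_1$.

Let $\hat\omega$ minimize $\Pi(\cdot,\hat\theta)$, and put

$$\chi=\max_j\frac{(D_{\hat\omega,j}(\hat\theta)-d_{av,j})_+}{d_{av,j}},\qquad C_2=\frac{C_1}{\min_jd_{av,j}}.$$

Select the null cell with probability $\min\{1,\chi+C_2/V\}$, and otherwise draw a cell from $\hat\omega$. Under $\hat\theta$, this mixture has distortion at most $(1-C_2/V)d_{av}$. Its power under $\hat\theta$ is at most

$$\Pi(\hat\omega,\hat\theta)+C/V\le\min_\omega\Pi(\omega,\theta)+C\,\mathrm{err}+C/V.$$

Passing from $\hat\theta$ to $\theta$, taking expectations and using (4), the selected cell $i$ satisfies

$$\mathbb E\,D_i(\theta)\le d_{av},\qquad \mathbb E\,P_i(\theta)\le P^*+C/V.\tag{5}$$

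**The controller.** The tags are the count vectors of up to $(TV)^2$ samples, in order of increasing total, followed by one tag "go to cell $i$" for each cell. Their number is polynomial in $V$. Put $\eta=1/((TV)^2+nL)$.

When a run ends, with probability $1-\eta$ the controller walks back to the center of the same cell and starts another run. With probability $\eta$ it takes the zero count vector as its tag and records the next $(TV)^2$ values of $(A,S)$. Each record passes to a later tag, which is possible in every slot. The controller then selects a cell as above, walks to its center and starts a run. It begins parked at $L$ with the zero count vector. By Lemma 1 it is backlog-only.

**Time averages.** Call the period from one sampling phase to the next a *cycle*. A cycle contains on average $1/\eta$ runs and $T/\eta$ working slots, whichever cell is selected. We bound its parking energy by charging $C((TV)^2+nL)$ once and $CL$ per run. The mean charge is at most $CL/\eta=(C/V)(T/\eta)$.

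The working slots and charges of different cycles are i.i.d. Measuring time in working slots alone can only increase the averages, because all costs are nonnegative. The renewal reward theorem and (5) now give $\overline D\le d_{av}$ and $\overline P\le P^*+C/V$.

Finally, $U(t)\le(n+2)L\le Cn\sqrt V$. The bounds follow from the list sizes in Lemma 3. For $J=1$, use the second list when $K\le\sqrt V$ and the first list otherwise. ∎

## 6. Conclusion

The data queue can carry all the information needed to enforce distortion constraints under unknown statistics. With one constraint, the worst-case backlog is of order $V\min\{K,\sqrt V\}$. With $J$ constraints and fine tables, it is of order $V^{1+J/2}$.

Two questions remain. For $J\ge2$, we have not determined the exact dependence on $K$ when $K$ grows more slowly than $\sqrt V$. Also, our controllers use the deterministic output of option $0$, and we do not know whether the same orders are achievable when every option has random output length.

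## Appendix A – Proof of Theorem 1

Consider a $V$-efficient controller with an $M$-valued register and $B=\sup_\theta\overline U<\infty$. Let $Z(t)$ be the pair consisting of the backlog and the register.

**Step 1: A family of laws.** Choose $\alpha_1,\dots,\alpha_J\in[1/4,1/2]$ among the values $k/(2K)$, and choose $\pi\in[1/4,3/4]$. Let $A$ and $S$ be independent, with

$$\Pr[S=2]=\pi,\qquad \Pr[A=j]=\frac1{16J\alpha_j^2}\in\Big[\frac1{4J},\frac1J\Big]\quad(1\le j\le J),$$

and the remaining mass on $A=0$. Put $r=b\sum_jj(1-\alpha_j)\Pr[A=j]$, which lies in $[1,3Nb/4]$. Define

$$\mu_1^*=r-\pi\log2,\qquad\mu_2^*=\mu_1^*+\log2,\qquad\lambda=e^{\mu_1^*}\ge1,\qquad\nu_j=\frac{\lambda jb}{2\alpha_j}-1\ge0.$$

Then $c_s'(\mu_s^*)=\lambda$ and $c_s''\ge1/2$. At $y=(\lambda,\nu)$ we therefore have

$$\gamma_j(k,y)=(1+\nu_j)(\sigma-\alpha_j)^2,\qquad\psi_s(\mu,\lambda)\ge\tfrac14(\mu-\mu_s^*)^2.\tag{6}$$

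The rule that uses $\alpha_j$ and $\mu_s^*$ minimizes $\mathcal L_y$ and meets all constraints with equality. Hence $q(y)=P^*$.

Define $G_\theta(z)=\mathbb E[\gamma_A+\psi_S\mid Z=z]$, a bounded function. Let $W=(\mu-U)_+$ be the wasted service, so that the backlog changes by $R-\mu+W$. Summing (1) over $t$ slots gives

$$\sum_{\tau<t}\mathbb E\big[G_\theta(Z(\tau))+\lambda W(\tau)\big]=\sum_{\tau<t}\mathbb E\big[P(\tau)-P^*+\nu\cdot(D(\tau)-d_{av})\big]+\lambda\,\mathbb E[U(t)-U(0)].$$

Since $\overline U<\infty$, the mean $\mathbb EU(t)$ is bounded along a sequence of times. Fix a large $t$ in that sequence, and choose $\tau$ uniformly from $\{0,\dots,t-1\}$. Write $Z,U$ for values at time $\tau$, and $Z',U'$ for values at time $\tau+1$. For $t$ large enough,

$$\mathbb E[G_\theta(Z)+W]\le\frac2V,\quad \mathbb EG_\theta(Z')\le\frac2V,\quad \mathbb EU'\le B+1,\quad\frac{\mathbb E|U(t)-U(0)|}{t}\le\frac1V.\tag{7}$$

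**Step 2: The backlog is spread out.** The optimal rule has zero mean net input. By (6) and the Cauchy–Schwarz inequality,

$$\big|\mathbb E[U'-U\mid Z]\big|\le C\sqrt{G_\theta(Z)}+\mathbb E[W\mid Z].$$

By (7), the right side has mean at most $C/\sqrt V$.

Fix a level $x$. Let $\iota=1$ if $U\ge x$, and $\iota=-1$ otherwise. Put $T_x=|U'-x|-\iota(U'-x)\ge0$. Then

$$|U'-x|-|U-x|=\iota(U'-U)+T_x.$$

The mean of the left side telescopes and is at most $1/V$. Hence $\mathbb ET_x\le C/\sqrt V$ for every $x$.

Let $\mathcal F$ be generated by $(Z,A,S,k,\mu)$ at time $\tau$, and put $\hat U=\mathbb E[U'\mid\mathcal F]$. Consider the event $\mathcal N=\{A\ge1,\ \sigma\ge1/8\}$. On $\mathcal N$, the variable $U'$ is conditionally uniform on $[\hat U-h,\hat U+h]$ for some $h\in[1/2,Nb]$. If also $|\hat U-x|\le1/4$, then

$$\mathbb E[T_x\mid\mathcal F]\ge\mathbb E\big[|U'-x|\ \big|\ \mathcal F\big]-|\hat U-x|=\frac{(h-|\hat U-x|)^2}{2h}\ge\frac1{16}.$$

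So $\Pr[\mathcal N,\ |\hat U-x|\le1/4]\le C/\sqrt V$ for every $x$. On $\mathcal N$, the conditional density of $U'$ is at most $1$, and it vanishes farther than $Nb$ from $\hat U$. It follows that, for every Borel set $E$ of Lebesgue measure $|E|$,

$$\Pr[\mathcal N,\ U'\in E]\le C|E|/\sqrt V.\tag{8}$$

By (6) and (7), $\Pr[\mathcal N]\ge1/4-128/V\ge1/5$. Define

$$E_\theta=\big\{u\in[0,20(B+1)]:\ G_\theta(u,g)\le40/V\text{ for some register value }g\big\}.$$

Markov's inequality and (7) give $\Pr[U'\notin E_\theta]\le1/10$. Thus (8) implies $|E_\theta|\ge\sqrt V/C$.

**Step 3: Different laws need different states.** The distribution of $(k,\mu)$ given $(Z,A,S)$ does not depend on $\theta$. Suppose $G_\theta(z)\le40/V$. Each event $\{A=j,S=1\}$ has probability at least $1/(16J)$. By (6), the mean of $\sigma$ given $(Z,A,S)=(z,j,1)$ is within $C/\sqrt V$ of $\alpha_j$. Similarly, the mean of $\mu$ given $(z,1,1)$ is within $C/\sqrt V$ of $\mu_1^*$.

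Restrict $\pi$ and each $\alpha_j$ to sets whose points are at least $C'/\sqrt V$ apart, for a large constant $C'$. This leaves at least $\sqrt V\min\{K,\sqrt V\}^J/C$ laws. Any two of them are separated either in some $\alpha_j$ or, if all $\alpha_j$ agree, in $\mu_1^*$. So no state $z$ has $G_\theta(z)\le40/V$ for two of these laws, and each $u$ lies in at most $M$ of the sets $E_\theta$. Adding their measures gives

$$20M(B+1)\ge V\min\{K,\sqrt V\}^J/C.$$

This is the second claim. The first follows by taking $M=1$ and $V$ large. ∎

## Appendix B – Proof of Lemma 3

Put $\delta=V^{-1/2}$ and $\mathcal Y=[0,\Lambda]\times[0,\bar\nu]^J$.

**The first list.** Call $(y,x)$ an *optimal pair* if $y\in\mathcal Y$ and $\Gamma(x,y)=0$. Define

$$v(x)=\sum_a\big(m(a,x),d(a,x)\big)\in\mathbb R^{1+J},\qquad z(y,x)=y-v(x).$$

Any two optimal pairs satisfy $\Gamma(x',y)+\Gamma(x,y')=(y-y')\cdot(v(x')-v(x))$. Hence

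$$|z-z'|^2=|y-y'|^2+|v(x)-v(x')|^2+2\Gamma(x',y)+2\Gamma(x,y').\tag{9}$$

Tile $\mathbb R^{1+J}$ by closed cubes of side $\delta$. Since $|z|\le C$, at most $C\delta^{-1-J}$ cubes contain the image of an optimal pair. For each such cube $Q$, fix one of these pairs $(y_Q,x_Q)$, and let $\lambda_Q$ be the first coordinate of $y_Q$. List the triples $(x_Q,x_{Q'},\lambda_Q)$ for all such cubes $Q,Q'$ that intersect, including $Q=Q'$. There are at most $CV^{(1+J)/2}$ of them.

Now fix $\theta$ and $\nu$, and let

$$\mathcal G=\{(\lambda,x):\ \lambda\in[0,\Lambda],\ \Gamma(x,(\lambda,\nu))=0\}.$$

This set is compact and projects onto $[0,\Lambda]$ with convex fibers, so it is connected. Let $\mathcal G^-$ consist of the points $(\lambda,x)\in\mathcal G$ whose image $z$ lies in some cube $Q$ with $r(x_Q)\ge F(\lambda)$. Define $\mathcal G^+$ with the reverse inequality.

Both sets are closed, and together they cover $\mathcal G$. They contain the fibers over $0$ and $\Lambda$, respectively, so both are nonempty. By connectedness they share a point $(\lambda,x)$. Its image lies in cubes $Q$ and $Q'$ with $r(x_Q)\ge F(\lambda)\ge r(x_{Q'})$. Applying (9) within each cube gives the other two conditions in (3).

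**The second list.** For $y\in\mathcal Y$, let $x^-(y)$ choose for each $a$ an optimal option with the largest $m(a,k)$. Let $x^+(y)$ choose one with the smallest $m(a,k)$. Remaining ties go to the lowest index. List all distinct triples

$$\big(x^-(y),\ x^+(y),\ \delta\lfloor\lambda/\delta\rfloor\big).$$

Fix $\theta$ and $\nu$. Every option that is optimal sufficiently near a price is optimal at that price. Hence the sets $\{\lambda:r(x^-(\lambda,\nu))\ge F(\lambda)\}$ and $\{\lambda:r(x^+(\lambda,\nu))\le F(\lambda)\}$ are closed. They cover $[0,\Lambda]$ and contain $0$ and $\Lambda$, respectively, so they intersect. Any common point satisfies (3).

This list has at most $C\sqrt V(K+1)^{2N}$ members. Now let $J=1$. For each $a$, the set of optimal options is constant on each relatively open face of the minimization diagram of $K+1$ affine functions. That diagram is a planar subdivision with $O(K)$ straight edges. Overlay the $N$ diagrams with the $O(\sqrt V)$ lines $\lambda\in\delta\mathbb Z$ that meet $\mathcal Y$. The overlay has at most $C(K^2+K\sqrt V)$ faces of all dimensions, and the triple is constant on each. ∎

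## Appendix C – Proof of Lemma 4

Until $\kappa$ is fixed at the end, the constants $C$ do not depend on it.

**Confinement.** Take $\kappa\ge\max\{1,8\Lambda w\}$, and put $u_0=\kappa/(2\Lambda)\ge4w$. Take $V$ large enough that $L\ge3u_0$. Write

$$\xi=H'(u)=\kappa\Big(\frac1{L-u}-\frac1u\Big).$$

If $u\le u_0$, then $\xi\le-\Lambda$, so $\mu=0$ and $u$ cannot decrease. If $u\ge L-u_0$, then $\xi\ge\Lambda$, so $\mu\ge Nb$ and $u$ cannot increase. Thus $u$ stays in $[u_0/2,\,L-u_0/2]$. In particular, $|\xi|\le4\Lambda$, no service is wasted, and neither $u$ nor $L-u$ loses more than half its value in one slot.

**The second derivative.** Let $X=1/u+1/(L-u)$. Then $X^2=(\xi/\kappa)^2+4X/L$, and so $X^2\le2(\xi/\kappa)^2+16/L^2$. Also $H''(u)\le\kappa X^2$. On the segment traversed in one slot, we therefore have

$$H''\le8\xi^2/\kappa+64\kappa/V.\tag{10}$$

**The response of the transmitter.** Assume (3), and let $x$ be the rule in use. Put

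$$p=\lambda_0+\xi,\qquad\alpha=p-\lambda,\qquad f=F(p)-F(\lambda),\qquad\beta=|r(x)-F(\lambda)|.$$

Then $|\alpha-\xi|\le C/\sqrt V$, $|\alpha|\le5\Lambda$ and $\alpha f\ge0$. We claim that

$$\mathbb E\,\psi_S(\mu_S(p),\lambda)\le\alpha f,\qquad|\alpha|F(\lambda)/C\le|f|\le C|\alpha|.\tag{11}$$

The first inequality follows from the optimality of $\mu_s(p)$ at price $p$. The upper bound on $|f|$ holds because $c_s''$ is bounded away from zero.

For the lower bound, consider a state with $\mu_s(\lambda)>0$. By Assumption 2, $\mu_s(\lambda)\le\mu_s(\Lambda)<\bar\mu_s$, so $c_s'(\mu_s(\lambda))=\lambda$. Since $c_s''$ is bounded above,

$$|\mu_s(p)-\mu_s(\lambda)|\ge\min\big\{|\alpha|/C,\ \mu_s(\lambda),\ \bar\mu_s-\mu_s(\Lambda)\big\}\ge|\alpha|\,\mu_s(\lambda)/C.$$

The differences $\mu_s(p)-\mu_s(\lambda)$ have a common sign, so averaging over $s$ proves (11).

**The drift of $H$.** By (3) and the choice between $x^-$ and $x^+$, we have $\xi\,(r(x)-F(\lambda))=-|\xi|\beta$. The first-order term in $\mathbb E\Delta H$ is therefore

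$$\xi\,\mathbb E[R-\mu]=-|\xi|\beta-\xi f\le-|\xi|\beta-\alpha f+C|f|/\sqrt V\le-|\xi|\beta-\tfrac12\alpha f+C/V.$$

The last step uses $f^2\le C\alpha f$, which follows from (11).

For the second-order term, note that

$$\mathbb E(R-\mu)^2\le w\,(r(x)+F(p))\le w\,\big(\beta+2F(\lambda)+|f|\big).$$

We have $\xi^2\beta\le4\Lambda|\xi|\beta$. Using $\xi^2\le2\alpha^2+C/V$ and (11), we also have $\xi^2(2F(\lambda)+|f|)\le C\alpha f+C/V$. By (10), the expected Taylor remainder is at most

$$\frac C\kappa\big(|\xi|\beta+\alpha f\big)+\frac{C\kappa}V.$$

Now fix $\kappa$ so that $C/\kappa\le1/4$. Then $\mathbb E\Delta H\le-\alpha f/4+C/V$. On the other hand, (1), (3) and (11) give

$$\mathbb E\big[P+\nu\cdot(D-d_{av})+\lambda\,\Delta u\big]\le P^*+\alpha f+C/V.$$

Adding four times the bound on $\mathbb E\Delta H$ proves the lemma. ∎
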